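# Entropy Contraction of Block Gibbs Samplers with Determinantal Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the block Gibbs sampler for a density $e^{-f}$ on $\mathbb R^d$, where $f$ is $\mu$-strongly convex and its Hessian is over-approximated by a fixed matrix $M$. The blocks are drawn from the determinantal point process with kernel $M/\alpha$, which Mutný, Dereziński and Krause (2020) proposed for the Randomized Newton Method. We prove that each step multiplies the relative entropy by at most $\alpha/(\alpha+\mu)$. Consequently, blocks of expected size at most $2r$ remove the $r$ largest eigenvalues of $M$ from the rate, however far the Hessian is from $M$. Neither Gibbs samplers with disjoint blocks nor the Newton method itself have this property. We also find the exact dimension-free worst-case rate of every block sampling, and show that determinantal sampling maximizes it at every expected block size.

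## 1 INTRODUCTION

We consider the problem of sampling from a probability measure
$$\pi(dx)=e^{-f(x)}\,dx,\qquad x\in\mathbb R^d,$$
whose potential $f$ is smooth and strongly convex. Posterior distributions in Bayesian regression are the standard example. The Gibbs sampler repeatedly picks a block of coordinates and redraws it from its conditional distribution.

Ascolani et al. (2024) proved that if $f$ is $L$-smooth and $\mu$-strongly convex, and one of $m$ disjoint blocks is picked uniformly, then relative entropy contracts at rate $\mu/(mL)$. They also refined this bound by rescaling the blocks. Power (2026) extended it to non-uniform probabilities, and Goyal et al. (2025) gave conductance bounds beyond log-concavity. With disjoint blocks, however, a single large eigenvalue of the Hessian can make the chain arbitrarily slow (Section 7). For overlapping blocks, sharp entropy bounds are known for Gaussian free fields (Caputo and Salez, 2024).

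In optimization, large eigenvalues can be handled by choosing the blocks with determinants. The Randomized Newton Method (RNM) of Qu et al. (2016) takes Newton steps on random blocks of a matrix $M\succeq\nabla^2f$. Rodomanov and Kropotov (2020) studied it with determinantal blocks of fixed size. Mutný et al. (2020) let the size be random and obtained the rate
$$\kappa\,\frac{\lambda_d}{\lambda_d+\alpha}.$$
Here $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $M$, the parameter $\alpha$ sets the block size, and $\nabla^2f\succeq\kappa M$. For a quadratic with Hessian $M$ we have $\kappa=1$, and this case has led to fast linear solvers (Dereziński and Yang, 2024). For regularized logistic regression $\kappa=\mu/\lambda_1$, so the largest eigenvalue returns.

We ask what happens when a determinantal block is *resampled*. Does the spectral speedup carry over to the Gibbs sampler, and must it pay the factor $\kappa$ for a non-Gaussian target? We show that the speedup carries over and that $\kappa$ disappears. The transition kernel $P$ satisfies
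$$\mathrm{KL}(\nu P\,\|\,\pi)\le\Big(1-\frac{\mu}{\mu+\alpha}\Big)\,\mathrm{KL}(\nu\,\|\,\pi).$$

Like Ascolani et al. (2024), we compare a Gibbs update with a partial transport of $\nu$ towards $\pi$, and treat energy and entropy separately. They use triangular maps and move each block by its own components. We use an optimal transport map in the geometry of $\alpha I+M$, and replace its displacement by an unbiased estimate supported on the block. For determinantal blocks, the variance of this estimate in the norm of $M$ does not depend on $M$.

The variance argument is a form of Maurey's empirical method (Pisier, 1981). Our treatment of Jacobians is in the spirit of McCann (1997) and Barthe (1998). Diakonikolas and Orecchia (2018) observed a related effect in optimization, where exact minimization over one fixed block removes that block's smoothness constant.

### 1.1 Contributions

- We prove entropy contraction for every distribution over blocks, overlapping or not (Theorem 1). For determinantal sampling the rate is $\mu/(\mu+\alpha)$ (Theorem 2).
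- We show that our rate is exact for every sampling, in the worst case over any number of interacting copies of the coordinate set (Theorem 3).
- In this sense determinantal sampling is optimal for every $M$, $\mu$ and expected block size. The expectation formula of Mutný et al. (2020) characterizes the optimal samplings (Theorem 4).
- We derive block sizes for common spectra. In the appendix we treat blocks of fixed size, and log-concave targets that satisfy a log-Sobolev inequality.

### 1.2 Notation

For $S\subseteq[d]=\{1,\dots,d\}$, let $I_{:S}$ consist of the columns of the identity indexed by $S$. For positive definite $M$, write
$$M_{SS}=I_{:S}^\top MI_{:S},\qquad M_S^+=I_{:S}(M_{SS})^{-1}I_{:S}^\top,$$
with $M_\emptyset^+=0$ and the empty determinant equal to one. The matrix $M^{1/2}M_S^+M^{1/2}$ is an orthogonal projection of rank $|S|$. Therefore
$$M_S^+MM_S^+=M_S^+,\qquad M_S^+\preceq M^{-1},\qquad \operatorname{Tr}(MM_S^+)=|S|.\tag{1}$$
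We put $\|h\|_M^2=h^\top Mh$ and $\Sigma_r=\sum_{j>r}\lambda_j$. The marginal of a measure $\nu$ on the coordinates outside $S$ is $\nu_{-S}$. Without a subscript, $\mathbb E$ averages over the random block.

## 2 ALGORITHM

We take $f$ to be differentiable and bound its curvature by two positive definite matrices $N\preceq M$.

**Assumption 1 (Smoothness).** For all $x,h\in\mathbb R^d$,
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|h\|_M^2.$$

**Assumption 2 (Strong Convexity).** For all $x,h\in\mathbb R^d$,
$$f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|h\|_N^2.$$

Let $\mathcal F(N,M)$ be the class of such potentials with $\int e^{-f}=1$. Our main case is $N=\mu I$. The analysis of RNM uses $N=\kappa M$.

### 2.1 Block Gibbs Sampler

Let $P_S$ be the kernel that keeps $x_{-S}$ and redraws $x_S$ from $\pi(\cdot\mid x_{-S})$. Each iteration draws an independent copy of a random set $\hat S$ and applies $P_{\hat S}$, so the transition kernel is $P=\mathbb E[P_{\hat S}]$. The chain rule and convexity of relative entropy give
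$$\mathrm{KL}(\nu P\|\pi)\le\mathbb E\,\mathrm{KL}(\nu P_{\hat S}\|\pi)=\mathbb E\,\mathrm{KL}(\nu_{-\hat S}\|\pi_{-\hat S}).\tag{2}$$
We measure the speed of the chain by
$$\operatorname{rate}(P)=1-\sup_\nu\frac{\mathrm{KL}(\nu P\|\pi)}{\mathrm{KL}(\nu\|\pi)},\qquad \operatorname{gap}(P)=\inf_\phi\frac{\mathbb E\,\mathbb E_\pi\operatorname{Var}_\pi(\phi\mid x_{-\hat S})}{\operatorname{Var}_\pi\phi},$$
where the denominators are required to be finite and nonzero.

### 2.2 Sampling

The random set $\hat S$ is called a *sampling*. It is *proper* if every coordinate has a positive probability of belonging to it. To a proper sampling we attach the matrices
$$G=\mathbb E[M_{\hat S}^+],\qquad A=G^{-1}-M.$$
Properness gives $G\succ0$, and (1) gives $A\succeq0$. Our rate will be
$$\eta=\eta(\hat S)=\lambda_{\min}\big((N+A)^{-1}N\big)\in(0,1].\tag{3}$$
Since $\eta(N+A)\preceq N\preceq M$, we have
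$$\eta A\preceq(1-\eta)N\qquad\text{and}\qquad \eta G^{-1}\preceq M.\tag{4}$$

## 3 DETERMINANTAL SAMPLING

**Definition 1.** For $\alpha>0$, we write $\hat S\sim\mathrm{DPP}(\frac1\alpha M)$ if $\mathbb P(\hat S=S)$ is proportional to $\det(\frac1\alpha M_{SS})$ for all $S\subseteq[d]$.

Kulesza and Taskar (2012) survey these processes. We rely on the following identity.

**Lemma 1 (Mutný et al., 2020, Theorem 1).** *If $M\succ0$ and $\hat S\sim\mathrm{DPP}(\frac1\alpha M)$, then*
$$\mathbb E[M_{\hat S}^+]=(\alpha I+M)^{-1}.\tag{5}$$

In our notation, (5) says that $A=\alpha I$. By (1), the expected block size is $d_\alpha=\sum_j\lambda_j/(\lambda_j+\alpha)$. Bounding the first $r$ terms by $1$ and the others by $\lambda_j/\alpha$ gives
$$d_\alpha\le2r\qquad\text{for }\alpha=\Sigma_r/r,\quad 1\le r<d.\tag{6}$$

### 3.1 New expectation inequalities

For a proper sampling, let $R_S=M_S^+G^{-1}$. The vector $R_Sh$ is supported on $S$, and we use it as a sparse substitute for a displacement $h$. Proofs omitted from the main text are in Appendix A.

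**Lemma 2 (Variance).** *For every $h\in\mathbb R^d$,*
$$\mathbb E[R_{\hat S}h]=h,\qquad \mathbb E\|R_{\hat S}h-h\|_M^2=\|h\|_A^2.$$

This decomposition of $h$ is familiar from subspace correction methods (Xu and Zikatanov, 2002). For determinantal sampling, its second moment $\|h\|_M^2+\alpha\|h\|^2$ involves $\lambda_1$, but its variance is just $\alpha\|h\|^2$. The next inequality pays only for the variance.

**Lemma 3 (Energy).** *Under Assumptions 1 and 2, for all $x,y\in\mathbb R^d$,*
$$\mathbb E\,f\big(x+\eta R_{\hat S}(y-x)\big)\le(1-\eta)f(x)+\eta f(y).$$

To move a whole distribution in this way, we also need to control the change of volume.

**Lemma 4 (Volume).** *For every symmetric $\Phi\succ0$, the determinants $J_S=\det\big(I+\eta R_S(G\Phi-I)\big)$ are positive, and*
$$\mathbb E\log J_{\hat S}\ge\eta\log\det(G\Phi).$$

### 3.2 Efficient sampling

The law of the block does not depend on the state of the chain, so it is preprocessed only once. With high probability, the algorithm of Dereziński et al. (2019) does this in time $d\cdot\mathrm{poly}(d_\alpha)\,\mathrm{polylog}(d)$ and then produces each block in time $\mathrm{poly}(d_\alpha)$.

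Redrawing a block is a log-concave sampling problem in dimension $|S|$, for which polynomial-time algorithms are available (Lovász and Vempala, 2006). Our theorems concern exact updates. Errors of at most $\delta$ in total variation per update add up to at most $k\delta$ after $k$ steps.

## 4 CONVERGENCE ANALYSIS

Applying Lemmas 3 and 4 along a transport map from $\nu$ to $\pi$ gives our general bound.

**Theorem 1.** *Let $f\in\mathcal F(N,M)$ and let $\hat S$ be a proper sampling. For every $\nu$ with $\mathrm{KL}(\nu\|\pi)<\infty$,*
$$\mathbb E\,\mathrm{KL}(\nu_{-\hat S}\|\pi_{-\hat S})\le\big(1-\eta(\hat S)\big)\,\mathrm{KL}(\nu\|\pi).\tag{7}$$
*In particular, $\operatorname{rate}(P)$ and $\operatorname{gap}(P)$ are both at least $\eta(\hat S)$.*

For determinantal sampling, the matrix $M$ drops out of (3).

**Theorem 2.** *Let $f\in\mathcal F(\mu I,M)$ and $\hat S\sim\mathrm{DPP}(\frac1\alpha M)$. Then for every $\nu$ and every $k\ge0$,*
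$$\mathrm{KL}(\nu P^k\|\pi)\le\Big(\frac{\alpha}{\alpha+\mu}\Big)^k\,\mathrm{KL}(\nu\|\pi).$$
*In particular, let $\alpha=\Sigma_r/r$ with $1\le r<d$, and let $\nu_0=\mathcal N(x^*,M^{-1})$, where $x^*$ minimizes $f$. Then $\mathbb E|\hat S|\le2r$ and*
$$\mathrm{KL}(\nu_0P^k\|\pi)\le\exp\Big(-\frac{kr\mu}{r\mu+\Sigma_r}\Big)\cdot\tfrac12\log\det(M/\mu).\tag{8}$$

Thus reducing the bound by a factor $e$ takes at most $2r+2\Sigma_r/\mu$ redrawn coordinates on average. The corresponding count for single coordinates drawn proportionally to $M_{ii}$ is $\operatorname{Tr}(M)/\mu$. The $r$ largest eigenvalues affect the number of iterations only through a double logarithm.

The same rate holds when the block is minimized instead of redrawn. Taking $y=x^*$ in Lemma 3 gives the following statement.

**Corollary 1.** *Under the assumptions of Theorem 2, let $x^+$ minimize $f$ among the points that agree with $x$ outside $\hat S$. Then*
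$$\mathbb E f(x^+)-f(x^*)\le\frac{\alpha}{\alpha+\mu}\big(f(x)-f(x^*)\big).$$

**Remark 1.** The RNM update $x_{k+1}=x_k-M_{S_k}^+\nabla f(x_k)$ admits no such bound. For $f(x)=\frac\mu2\|x\|^2+\text{const}$, Lemma 1 gives $\mathbb E x_k=(I-\mu(\alpha I+M)^{-1})^kx_0$. Along the top eigenvector of $M$, this decays only at rate $\mu/(\lambda_1+\alpha)$.

## 5 OPTIMAL SAMPLING

Can another sampling of the same expected size do better? Mutný et al. (2020, Appendix D) consider the sampling that selects either all coordinates or none, each with probability $\frac12$, and note that it can beat determinantal sampling. As a Gibbs sampler it has rate $\frac12$ for every target, because half of its steps solve the whole problem. We exclude this effect by requiring a guarantee that persists when the $d$ coordinates are one group in a larger system.

**Definition 2.** Split $\mathbb R^{nd}$ into $n$ groups of $d$ coordinates. Let $\hat S^{(n)}$ be the union of $n$ independent copies of $\hat S$, one in each group. The *dimension-free rate* $\operatorname{rate}^*(\hat S)$ is the infimum of $\operatorname{rate}(P)$ for the sampling $\hat S^{(n)}$, over all $n\ge1$ and all $f\in\mathcal F(I_n\otimes N,\,I_n\otimes M)$. We define $\operatorname{gap}^*(\hat S)$ in the same way.

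The potentials in this definition may couple the groups. Independent copies of $\mathrm{DPP}(\frac1\alpha M)$ form exactly $\mathrm{DPP}(\frac1\alpha I_n\otimes M)$, so determinantal sampling is the same algorithm for every $n$.

**Theorem 3 (Exact rate).** *For all $0\prec N\preceq M$ and every proper sampling,*
$$\operatorname{rate}^*(\hat S)=\operatorname{gap}^*(\hat S)=\eta(\hat S).$$
*Both infima are approached by Gaussian targets.*

Since the formula is exact, we can use it to compare samplings.

**Theorem 4 (Optimality).** *Let $N=\mu I\preceq M$ and $\alpha>0$. Every proper sampling with $\mathbb E|\hat S|\le d_\alpha$ satisfies*
$$\operatorname{rate}^*(\hat S)\le\frac{\mu}{\mu+\alpha}.$$
*Equality holds if and only if $\hat S$ satisfies (5). In particular, it holds for $\mathrm{DPP}(\frac1\alpha M)$.*

As $\alpha$ varies, $d_\alpha$ takes every value in $(0,d)$. The optimal sampling does not depend on $\mu$, so this constant need not be known.

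## 6 CHOOSING THE BLOCK SIZE

### 6.1 Bayesian logistic regression

Given data $a_1,\dots,a_m\in\mathbb R^d$ and labels $y_i=\pm1$, let
$$f(x)=\sum_{i=1}^m\log\big(1+e^{-y_ia_i^\top x}\big)+\frac\mu2\|x\|^2+\text{const}.$$
Then $f\in\mathcal F(\mu I,M)$ with $M=\mu I+\frac14\sum_ia_ia_i^\top$. The Hessian tends to $\mu I$ along a generic ray, so the best constant $\kappa$ is $\mu/\lambda_1$.

Write $\lambda_j=\mu(1+s_j)$, and suppose that an iteration with block $S$ costs $|S|^p$ for a fixed $p\ge1$. The size of a determinantal block is distributed as a sum of independent Bernoulli variables (Kulesza and Taskar, 2012), so $\mathbb E|\hat S|^p=O(r^p)$ under (6). By (8), the expected effort per factor $e$ is
$$O\Big(r^{p-1}\Big(d+\sum_{j>r}s_j\Big)\Big).\tag{9}$$
The choices below are based on this upper bound.

### 6.2 Three spectra

**Exponential decay.** Let $s_j\le Lc^j$ with $L\ge2$ and a fixed $c\in(0,1)$. Take $r=\lceil\log L/\log(1/c)\rceil$, or the full block if this is at least $d$. The effort is $O(d\log^{p-1}L)$, compared with $O(d+L)$ for single coordinates.

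**Polynomial decay.** Let $s_j\le Lj^{-q}$ with a fixed $q>1$. Then (9) is $O(dr^{p-1}+Lr^{p-q})$. If $q\le p$, this favors the smallest blocks. If $q>p$ and $d\le L\le d^q$, taking $r$ of order $(L/d)^{1/(q-1)}$ gives effort $O\big(d\,(L/d)^{(p-1)/(q-1)}\big)$.

**Sparse spectrum.** If $m<d$, then $s_j=0$ for $j>m$. Taking $r=m$ gives blocks of expected size at most $2m$ and rate at least $m/d$. This holds for all data and every prior precision $\mu$.

## 7 A WORKED COMPARISON

We compare samplings on an example that can be computed by hand. Let $d\ge4$, $\mu=1$ and $M=I+\theta\mathbf 1\mathbf 1^\top$ with $\theta>0$. The following lemma bounds rates from above.

**Lemma 5 (Gaussian targets).** *Let $\pi=\mathcal N(0,H^{-1})$. For every sampling and every $w\ne0$,*
$$\max\{\operatorname{rate}(P),\operatorname{gap}(P)\}\le\frac{w^\top\mathbb E[H_{\hat S}^+]\,w}{w^\top H^{-1}w}.$$

**Determinantal blocks.** With $\alpha=d-1$, the expected block size is less than two. The rate is at least $1/d$ for every $f\in\mathcal F(I,M)$ and every $\theta$.

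**Disjoint blocks.** Take $H=M$, any partition of $[d]$ into at least two blocks, and any probabilities for these blocks. Let $w$ be the indicator vector of one block, of size $b$. The numerator in Lemma 5 is at most $b/(1+\theta b)\le1/\theta$. The denominator is at least $b-b^2/d\ge\frac12$. Hence the rate is at most $2/\theta$.

**Leverage score sampling.** Mutný et al. (2020) suggest sampling by the marginals of the DPP as a cheap substitute for it. Suppose each coordinate is included independently with its marginal probability, which here is below $2/d$. The block is then empty with probability at least $(1-2/d)^d\ge\frac1{16}$. By (1), $G\preceq\frac{15}{16}M^{-1}$, so $A\succeq M/15$ and $\eta<15/(\theta d)$. By Theorem 3, for large $n$ there is a Gaussian target in $\mathcal F(I,I_n\otimes M)$ on which this sampling has rate below $15/(\theta d)$. On the same target, determinantal sampling with the same marginals has rate at least $1/d$.

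## 8 CONCLUSION

Determinantal blocks give the Gibbs sampler a rate that depends only on the strong convexity constant and the tail of the spectrum of $M$. The Hessian may vary arbitrarily between its two bounds. At a given expected block size, no sampling has a better dimension-free rate. Our bounds count exact block updates, and we leave open the best way to implement these updates for particular models.

---

# Supplementary Material

## A PROOFS

### A.1 Expectation inequalities

**Proof of Lemma 2.** The definition of $G$ gives $\mathbb E R_{\hat S}=I$. By (1),
$$\mathbb E\|R_{\hat S}h\|_M^2=h^\top G^{-1}\,\mathbb E[M_{\hat S}^+]\,G^{-1}h=h^\top G^{-1}h.$$
Subtracting $\|h\|_M^2$ gives the variance. ∎

**Proof of Lemma 3.** Let $h=y-x$ and $z=x+\eta h$. Apply Assumption 1 at the point $z$ with increment $\eta(R_{\hat S}h-h)$. By Lemma 2, the linear term has mean zero and
$$\mathbb E f(x+\eta R_{\hat S}h)\le f(z)+\frac{\eta^2}{2}\|h\|_A^2.$$
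Next apply Assumption 2 at $z$ with increments $-\eta h$ and $(1-\eta)h$. Adding the two inequalities with weights $1-\eta$ and $\eta$ gives
$$f(z)\le(1-\eta)f(x)+\eta f(y)-\frac{\eta(1-\eta)}{2}\|h\|_N^2.$$
By the first inequality in (4), the two quadratic terms have a nonpositive sum. ∎

**Proof of Lemma 4.** Let $X=G^{1/2}\Phi G^{1/2}$, with orthonormal eigenvectors $u_i$ and eigenvalues $\xi_i>0$. For $S\neq\emptyset$, put
$$V=\sqrt\eta\,G^{-1/2}I_{:S}(M_{SS})^{-1/2}.$$
The second inequality in (4) gives $V^\top V\preceq I$. By Sylvester's determinant identity,
$$J_S=\det\big(I+\eta M_S^+(\Phi-G^{-1})\big)=\det B,\qquad B=I-V^\top V+V^\top XV.$$

Let $w_j$ be orthonormal eigenvectors of the symmetric matrix $B$. Its eigenvalues are
$$w_j^\top Bw_j=\big(1-\|Vw_j\|^2\big)\cdot1+\sum_i\langle u_i,Vw_j\rangle^2\,\xi_i.$$
Each is a convex combination of $1,\xi_1,\dots,\xi_d$, so $J_S>0$. Concavity of the logarithm gives
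$$\log J_S\ge\sum_{i,j}\langle u_i,Vw_j\rangle^2\log\xi_i=\operatorname{Tr}(VV^\top\log X)=\eta\operatorname{Tr}\big(G^{-1/2}M_S^+G^{-1/2}\log X\big).$$
For $S=\emptyset$, the first and last expressions both vanish. Taking expectations yields $\mathbb E\log J_{\hat S}\ge\eta\operatorname{Tr}\log X=\eta\log\det(G\Phi)$. ∎

### A.2 Convergence analysis

We use the existence and regularity of optimal transport maps. These are due to Brenier (1991) and Caffarelli (1992). See Cordero-Erausquin and Figalli (2019) for the case of the whole space.

**Lemma 6.** *Let $q_0,q_1$ be everywhere positive, locally Hölder probability densities on $\mathbb R^d$ with finite second moments. There is a convex $\varphi\in C^2(\mathbb R^d)$ such that $\nabla\varphi$ pushes $q_0$ forward to $q_1$, and*
$$q_0(x)=q_1(\nabla\varphi(x))\det\nabla^2\varphi(x)\qquad\text{for all }x.$$

**Proof of Theorem 1.** First suppose that $\nu$ has density $q=ge^{-f}$, where $g$ is smooth and lies between two positive constants.

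*Step 1: a transport map.* If $Y\sim\pi$, then $G^{-1}Y$ has density $\det(G)\,e^{-f(Gz)}$. This density and $q$ are positive and locally Lipschitz, and both have Gaussian tails. Let $\varphi$ be given by Lemma 6, with $q$ as the source. Put $T=G\nabla\varphi$ and $\Phi=\nabla^2\varphi$. Then $\Phi(x)\succ0$ and
$$\log\det(G\Phi(x))=\log q(x)+f(T(x)).\tag{10}$$

*Step 2: maps that move one block.* Define
$$T_S(x)=x+\eta R_S(T(x)-x)=x+\eta M_S^+\big(\nabla\varphi(x)-G^{-1}x\big).$$
This map leaves $x_{-S}$ unchanged. For fixed $x_{-S}$, the map $x_S\mapsto M_{SS}\,T_S(x)_S$ has Jacobian matrix
$$\big(M-\eta G^{-1}+\eta\Phi(x)\big)_{SS},$$
which is symmetric and positive definite by (4). That map is therefore strictly monotone, so $T_S$ is injective.

The Jacobian determinant of $T_S$ at $x$ is the number $J_S(x)>0$ from Lemma 4, with $\Phi=\Phi(x)$. Thus $T_S$ is a $C^1$ diffeomorphism onto its image. The pushforward $\nu^S$ of $\nu$ under $T_S$ satisfies
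$$\ell_S(x):=\log\frac{d\nu^S}{d\pi}(T_S(x))=\log q(x)-\log J_S(x)+f(T_S(x)).$$
Since $\nu^S$ and $\nu$ have the same marginal outside $S$, the data processing inequality gives
$$\mathrm{KL}(\nu_{-S}\|\pi_{-S})\le\mathrm{KL}(\nu^S\|\pi)=\int\ell_S\,d\nu.\tag{11}$$

*Step 3: a pointwise inequality.* Fix $x$. Use Lemma 4 together with (10), and Lemma 3 with $y=T(x)$:
$$
\begin{aligned}
\mathbb E\,\ell_{\hat S}(x)&\le\log q(x)-\eta\big[\log q(x)+f(T(x))\big]+(1-\eta)f(x)+\eta f(T(x))\\
&=(1-\eta)\log g(x).
\end{aligned}
$$
There are finitely many sets $S$. The negative part of each $\ell_S$ is $\nu$-integrable, because $t\log t\ge-1/e$. We may therefore integrate against $\nu$ term by term, and (11) gives (7).

*Step 4: general $\nu$.* Let $\nu=g\pi$ have finite relative entropy, and truncate $g$ to $g_j=\min\{j,\max\{g,1/j\}\}$. By dominated convergence, $g_j\to g$ in $L^1(\pi)$ and $\int g_j\log g_j\,d\pi\to\int g\log g\,d\pi$. Mollifications of $g_j$ keep its bounds and converge to it almost everywhere.

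After normalizing and passing to a diagonal sequence, we obtain measures $\nu_j$ of the kind treated above, with $\nu_j\to\nu$ in total variation and $\mathrm{KL}(\nu_j\|\pi)\to\mathrm{KL}(\nu\|\pi)$. The left side of (7) is lower semicontinuous, so (7) holds for $\nu$.

*Step 5: rate and gap.* The bound on $\operatorname{rate}(P)$ follows from (2). For bounded $\phi$ with mean zero, apply (7) to $\nu=(1+\varepsilon\phi)\pi$. The terms of order $\varepsilon^2$ give
$$\mathbb E\operatorname{Var}_\pi\big(\mathbb E_\pi[\phi\mid x_{-\hat S}]\big)\le(1-\eta)\operatorname{Var}_\pi\phi.$$
The law of total variance and the density of bounded functions in $L^2(\pi)$ give $\operatorname{gap}(P)\ge\eta$. ∎

**Proof of Theorem 2.** Lemma 1 gives $A=\alpha I$, so $\eta=\mu/(\mu+\alpha)$. Iterating Theorem 1 proves the first claim, and (6) bounds the block size.

For the initial distribution, let $Z(B)=\int e^{-\|h\|_B^2/2}\,dh$. Assumptions 1 and 2 at $x^*$ give
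$$e^{-f(x)}\ge e^{-f(x^*)}e^{-\|x-x^*\|_M^2/2},\qquad 1\le e^{-f(x^*)}Z(\mu I).$$
Hence $d\nu_0/d\pi\le Z(\mu I)/Z(M)=\det(M/\mu)^{1/2}$. Together with $1-\eta\le e^{-\eta}$, this proves (8). ∎

### A.3 Optimal sampling

**Proof of Lemma 5.** Let $\phi(x)=\langle w,x\rangle$. Its variance under $\pi$ is $v=w^\top H^{-1}w$, and its conditional variance given $x_{-S}$ is $v_S=w^\top H_S^+w$. This proves the bound on the gap.

For the rate, take $d\nu/d\pi=\exp(t\phi-t^2v/2)$, so that $\mathrm{KL}(\nu\|\pi)=t^2v/2$. The function $\phi_S=\mathbb E_\pi[\phi\mid x_{-S}]$ is linear with variance $v-v_S$, and
$$\frac{d(\nu P_S)}{d\pi}=\exp\big(t\phi_S-t^2(v-v_S)/2\big).$$
Thus $\mathrm{KL}(\nu P_S\|\pi)=t^2(v-v_S)/2$. With $p_S=\mathbb P(\hat S=S)$, we have $\nu P\ge p_S\,\nu P_S$ as measures. Therefore
$$\mathrm{KL}(\nu P\|\pi)=\sum_Sp_S\int\log\frac{d(\nu P)}{d\pi}\,d(\nu P_S)\ge\frac{t^2}{2}\big(v-\mathbb Ev_{\hat S}\big)+\sum_Sp_S\log p_S.$$
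Divide by $t^2v/2$ and let $t\to\infty$. ∎

**Proof of Theorem 3.** Write $\bar M=I_n\otimes M$. For the sampling $\hat S^{(n)}$, the matrices $G$ and $A$ become $I_n\otimes G$ and $I_n\otimes A$. The value of (3) is unchanged, so Theorem 1 shows that both infima are at least $\eta$.

For the converse, define
$$U=n^{-1/2}\,\mathbf 1_n\otimes I_d,\qquad D=M-N,\qquad H=\bar M-UDU^\top.$$
The matrix $H$ acts as $N$ on $\mathbf 1_n\otimes\mathbb R^d$ and as $M$ on $\mathbf 1_n^\perp\otimes\mathbb R^d$. Hence $I_n\otimes N\preceq H\preceq\bar M$, so $\mathcal N(0,H^{-1})$ is an admissible target. Moreover, $U^\top H^{-1}U=N^{-1}$.

Let $S_1,S_2,\dots$ be independent copies of $\hat S$, and let $S$ be the block formed by the first $n$ of them. Put
$$G_n=U^\top\bar M_S^+U=\frac1n\sum_{j=1}^nM_{S_j}^+,\qquad K_n=U^\top H_S^+U.$$
The resolvent identity for the submatrices $H_{SS}$ and $\bar M_{SS}$ reads
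$$H_S^+=\bar M_S^++\bar M_S^+\,UDU^\top H_S^+.$$
It follows that $(I-G_nD)K_n=G_n$.

By the law of large numbers, $G_n\to G$ almost surely. The matrix $I-GD=G(A+N)$ is invertible, so $K_n\to(A+N)^{-1}$ almost surely. By (1) applied to $H$, we have $0\preceq K_n\preceq N^{-1}$. Hence $\mathbb EK_n\to(A+N)^{-1}$ as well.

Choose $u\ne0$ with $(A+N)^{-1}Nu=\eta u$, and apply Lemma 5 with $w=UNu$. Both the rate and the gap are at most
$$\frac{u^\top N\,\mathbb E[K_n]\,Nu}{u^\top Nu},$$
which tends to $\eta$ as $n\to\infty$. ∎

**Proof of Theorem 4.** By Theorem 3, $\operatorname{rate}^*(\hat S)=\mu/(\mu+\lambda_{\max}(A))$. Suppose this is at least $\mu/(\mu+\alpha)$. Then $A\preceq\alpha I$, so
$$W:=G-(\alpha I+M)^{-1}\succeq0.$$
On the other hand, (1) gives $\operatorname{Tr}(MW)=\mathbb E|\hat S|-d_\alpha\le0$. Since $M\succ0$, this forces $W=0$, which is (5). Conversely, (5) gives $A=\alpha I$, and the rate then equals $\mu/(\mu+\alpha)$. ∎

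## B TARGETS WITHOUT STRONG CONVEXITY

For convex $f$, a log-Sobolev constant can replace $\mu$ at the cost of a factor of at most four. We say that $\pi$ satisfies $\mathrm{LSI}(\rho)$ if
$$2\rho\,\mathrm{KL}(g\pi\|\pi)\le\int\|\nabla\log g\|^2\,g\,d\pi$$
for all smooth positive densities $g$ with respect to $\pi$.

**Theorem 5.** *Let $f$ be convex and satisfy Assumption 1, and let $\pi$ satisfy $\mathrm{LSI}(\rho)$ with $\rho>0$. For $\hat S\sim\mathrm{DPP}(\frac1\alpha M)$,*
$$\operatorname{rate}(P)\ge\frac{\rho}{2\rho+4\alpha}.$$

The proof conditions on a noisy observation, following Chen and Eldan (2022). Qin (2026) uses a related decomposition for spectral gaps with disjoint blocks. We need two known consequences of $\mathrm{LSI}(\rho)$:

- **(a)** $\mathrm{KL}(\nu\|\pi)\ge\frac\rho2W_2^2(\nu,\pi)$, where $W_2$ is the Wasserstein distance (Otto and Villani, 2000).
- **(b)** Convolving both $\nu$ and $\pi$ with $\mathcal N(0,tI)$ multiplies $\mathrm{KL}(\nu\|\pi)$ by at most $1/(1+\rho t)$. This is the forward step in the analysis of the proximal sampler by Chen et al. (2022).

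**Proof.** Apply (a) to the translates of $\pi$ by $h$ and by $-h$. Adding the two inequalities and using Assumption 1 gives
$$\rho\|h\|^2\le\mathbb E_\pi\big[f(x+h)+f(x-h)-2f(x)\big]\le\|h\|_M^2.$$
Thus $\rho I\preceq M$.

Let $\nu$ have finite relative entropy, and let $Y=X+\rho^{-1/2}Z$ with an independent standard Gaussian $Z$. For any function of $(X,Y)$, let $\mathcal K(\cdot)$ denote the relative entropy between its laws under $X\sim\nu$ and under $X\sim\pi$. The channel from $X$ to $Y$ is the same in both cases, so $\mathcal K(X,Y)=\mathcal K(X)$.

When $X\sim\pi$, the conditional law of $X$ given $Y=y$ has potential $f(x)+\frac\rho2\|x-y\|^2$ up to a constant. This potential belongs to $\mathcal F(\rho I,2M)$. Replacing $M$ by $2M$ while keeping the sampling changes $A$ to $2\alpha I$. Theorem 1 therefore applies to each conditional law with $\eta'=\rho/(\rho+2\alpha)$.

Integrating (7) over $y$ and using the chain rule, we get
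$$\mathbb E\,\mathcal K(X_{-\hat S},Y)-\mathcal K(Y)\le(1-\eta')\big(\mathcal K(X)-\mathcal K(Y)\big).$$
Data processing gives $\mathcal K(X_{-S})\le\mathcal K(X_{-S},Y)$, and (b) gives $\mathcal K(Y)\le\frac12\mathcal K(X)$. Hence
$$\mathbb E\,\mathcal K(X_{-\hat S})\le(1-\eta')\,\mathcal K(X)+\eta'\,\mathcal K(Y)\le\Big(1-\frac{\eta'}2\Big)\mathcal K(X).$$
The claim follows from (2). ∎

## C OTHER SAMPLINGS

### C.1 Fixed block size

Let $\hat S$ have size $\tau$, with probabilities proportional to $\det M_{SS}$. Write $e_\tau$ for the elementary symmetric polynomial of degree $\tau$, and $\lambda_{-i}$ for the spectrum with $\lambda_i$ removed. Rodomanov and Kropotov (2020, Lemmas 3.2 and 3.3) show that $G$ has the eigenvectors of $M$, with eigenvalues $e_{\tau-1}(\lambda_{-i})/e_\tau(\lambda)$. Since $e_\tau(\lambda)=e_\tau(\lambda_{-i})+\lambda_ie_{\tau-1}(\lambda_{-i})$, the eigenvalues of $A$ are
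$$\frac{e_\tau(\lambda_{-i})}{e_{\tau-1}(\lambda_{-i})}\le\frac{\Sigma_r}{\tau-r},\qquad0\le r<\tau.$$
This inequality, due to Guruswami and Sinop (2012), holds because every set of $\tau$ indices contains at least $\tau-r$ indices larger than $r$. By Theorem 1, the bound (8) therefore also holds for blocks of size exactly $\tau=2r\le d$.

### C.2 Relative strong convexity

Let $N=\kappa M$, let $\hat S$ be any proper sampling, and put $s=\lambda_{\min}(M^{1/2}GM^{1/2})$. Then (3) becomes
$$\eta(\hat S)=\frac{\kappa s}{1-(1-\kappa)s}\ge\kappa s.$$
The quantity $\kappa s$ is the rate that Qu et al. (2016) proved for RNM. Every lower bound on that rate therefore also bounds the entropy contraction rate of the Gibbs sampler with the same blocks.
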